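# The Exact Oracle Complexity of Large-Scale Nonsmooth Convex Optimization via Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to the single query, the oracle complexity of minimizing a Lipschitz convex function over a high-dimensional $L^p$-ball, for every $1<p<\infty$ and every accuracy $\varepsilon$. The answer $N_p(\varepsilon)$ is given by a scalar recursion. A deterministic subgradient method succeeds with $N_p(\varepsilon)$ queries. With one query fewer, every randomized algorithm using any local oracle fails with probability tending to one as the dimension grows. As $\varepsilon\to0$, we have $N_p(\varepsilon)\sim 1/(\kappa_p\varepsilon^{\max\{p,2\}})$, where $\kappa_p$ is the optimal uniform convexity constant of $L^p$. This asymptotic value holds for distributional, high-probability, randomized and worst-case complexity once the dimension exceeds it by more than a logarithmic factor. These results sharpen the $\Omega(1/\varepsilon^{\max\{p,2\}})$ bound of Braun, Guzmán and Pokutta. The gain is unbounded as $p\to1$ and exponential in $p$ as $p\to\infty$.

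## I. Introduction

In the black box model of convex optimization, an algorithm learns about its objective only by querying an oracle, and its cost is the number of queries. The basic problem is to minimize, to accuracy $\varepsilon$, a convex function on the $n$-dimensional unit $L^p$-ball that is $1$-Lipschitz in the $L^p$ norm. Put $r=\max\{p,2\}$. In the large-scale regime $n\ge\varepsilon^{-r}$, and for fixed $1<p<\infty$, the worst-case complexity is $\Theta(\varepsilon^{-r})$ [2]. Braun, Guzmán and Pokutta [1] proved that this order persists for every local oracle, on average over a distribution of instances, with high probability, and for algorithms that may err.

The various complexity measures therefore agree up to factors depending on $p$. This leaves open their actual values, and whether randomization or a richer oracle can save a constant fraction of the queries. We answer both questions.

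Let $q=p/(p-1)$ and $D(\theta)=(\theta^{1-q}+(1-\theta)^{1-q})^{1/q}$. For $a\ge1$, define $\omega(a)>0$ by

$$
\omega(a)^p=\inf_{0<\theta<1}\Big\{\theta\,|a-(1-\theta)D(\theta)|^p+(1-\theta)\,|a+\theta D(\theta)|^p\Big\}. \tag{1}
$$

Then set

$$
R_1=1,\qquad R_{t+1}=\omega(R_t),\qquad N_p(\varepsilon)=\#\{t\ge1:R_t<1/\varepsilon\}. \tag{2}
$$

We show that the optimal error after $T$ queries tends to $1/R_{T+1}$ as $n\to\infty$, so that the complexity is $N_p(\varepsilon)$. Its growth is governed by

$$
\kappa_p=p-1\quad(p\le2),\qquad
\kappa_p=\min_{y\ne0}\frac{|1+y|^p-1-py}{|y|^p}\quad(p>2). \tag{3}
$$

For example, $\kappa_4=1/3$. Taking $y=-2$ shows that $\kappa_p\le p\,2^{1-p}$ for $p>2$.

### Related work

The closest work is [1, Theorem VI.3], whose proof gives a lower bound of about $\frac12\varepsilon^{-r}$ expected queries. Later work treats parallel algorithms [5], Lipschitz norms different from the norm of the domain [6], [7], and the transition between the large-scale and low-scale regimes in the Euclidean case [8]. These results determine complexities up to constant or logarithmic factors.

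Exact results are known in Euclidean space. Drori and Teboulle [3] identified the optimal deterministic error for $p=2$, which is $1/\sqrt{T+1}$ in our notation. Drori [4] solved the smooth case. We know of no exact value, or sharp leading constant, for any $p\in(1,\infty)$ other than $2$. For $p\le2$, the upper bound $1/((p-1)\varepsilon^2)$ is the usual guarantee of Mirror Descent.

The constants (3) are classical [10], [11]. Their dual forms are the sharp martingale moment inequalities of Rio [12] and Pinelis [13]. The link between martingales and uniform convexity is due to Pisier [14], and it was used for online learning in [15].

We borrow several devices. Maxima of linear forms with staggered offsets go back to Nemirovski [16], and were used with random forms in [5]. Random perturbation as a defense against arbitrary local oracles comes from [1]. Adding a known function that masks unwanted queries is the wall idea of [17]. One of our union bounds follows the sample compression argument of [18]. Our algorithm is related to dual averaging [19] and to the aggregation of halfspaces in [20].

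### Contribution

**Exact complexity.** We give a deterministic method that needs $N_p(\varepsilon)$ subgradients in every dimension (Theorem IV.1). In high dimension, $N_p(\varepsilon)-1$ queries to any local oracle succeed with probability at most $\exp(-n^{\Omega(1)})$ on a suitable random instance (Theorem V.2).

**Sharp constant in nearly the whole large-scale regime.** If $\varepsilon\to0$ and $n\varepsilon^r/\ln(1/\varepsilon)\to\infty$, all the complexity measures equal $(1+o(1))/(\kappa_p\varepsilon^r)$ (Theorem V.3). On the $L^4$-ball, for instance, the answer is $(3+o(1))\varepsilon^{-4}$.

**A source of hardness beyond string guessing.** The instances of [1], like the fat-shattering bound [9], hide the signs of fixed linear forms. For $p>2$ such instances miss a factor $1/\kappa_p\ge2^{p-1}/p$ (Remark V.5). In our instances the forms are built from a multiplicative martingale, so each one depends on its predecessors.

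We do not determine sharp constants for $p=1$, for the box, or for $n=O(\varepsilon^{-r}\ln(1/\varepsilon))$.

## II. Preliminaries

### A. Convex functions and approximate solutions

Fix $1<p<\infty$, with $q$ and $r$ as above. Let $X$ be the unit ball of $\|\cdot\|_p$ in $\mathbb R^n$. Let $\mathcal F$ be the family of convex functions on $X$ that are $1$-Lipschitz in this norm. Their subgradients at interior points satisfy $\|g\|_q\le1$.

An *$\varepsilon$-minimum* of $f$ is a point $x\in X$ with $f(x)\le\min_Xf+\varepsilon$. A strict inequality, as in [1], changes the exact count only when $1/\varepsilon$ is one of the $R_t$.

We write $y_+=\max\{y,0\}$ and $J(y)=|y|^{p-1}\operatorname{sgn}y$, and apply $J$ to vectors coordinatewise. For a random variable $U$, put $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. Note that $|J(y)|^q=yJ(y)=|y|^p$.

### B. Oracles and complexity

An oracle for $\mathcal F$ is *local* if its answer at $x\in X$ is the same for any two functions that agree near $x$. An algorithm makes adaptive queries and outputs a point of $X$, which need not have been queried.

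As in [1], we consider three measures for algorithms that always find an $\varepsilon$-minimum.

- $\operatorname{Compl}_{\mathcal{WC}}$ is the least worst-case number of queries of a deterministic algorithm.
- $\operatorname{Compl}_{\mathcal R}$ is the least worst-case expected number of queries of a randomized algorithm.
- $\operatorname{Compl}_{\mathcal D}$ is the supremum, over distributions on $\mathcal F$, of the least expected number of queries of a deterministic algorithm.

They satisfy $\operatorname{Compl}_{\mathcal D}\le\operatorname{Compl}_{\mathcal R}\le\operatorname{Compl}_{\mathcal{WC}}$.

**Definition II.1.** A finitely supported distribution on $\mathcal F$ is *$(T,\varepsilon,\xi)$-hard* if, for every local oracle, every deterministic algorithm making at most $T$ queries outputs an $\varepsilon$-minimum with probability at most $\xi$.

Averaging gives the same bound for randomized algorithms. Now take any algorithm with error probability at most $P_e$ on such a distribution. Truncating it after $T$ queries shows that

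$$
\mathbb P[\text{it makes more than }T\text{ queries}]\ge1-P_e-\xi. \tag{4}
$$

Thus a hard distribution gives distributional, high-probability and bounded-error lower bounds simultaneously.

### C. Inequalities

**Fact II.2** ([10]). For $p\le2$ and $U,W\in L^p$,
$$\tfrac12\big(\|U+W\|_p^2+\|U-W\|_p^2\big)\ge\|U\|_p^2+(p-1)\|W\|_p^2 .$$

**Fact II.3** ([21, Chapter 2]). Let $S$ be a sum of independent centered variables $U_i$ with $|U_i|\le\Lambda_i\le\Lambda$, and suppose $\operatorname{Var}S\le v$. For $t>0$, the probability $\mathbb P[|S|\ge t]$ is at most each of

$$
2\exp\Big(-\frac{t^2}{2\sum_i\Lambda_i^2}\Big),\qquad
2\exp\Big(-\frac{t^2}{2v+2\Lambda t/3}\Big),\qquad
2\Big(\frac{ev}{\Lambda t}\Big)^{t/\Lambda}.
$$

These are the inequalities of Hoeffding and Bernstein, and a weak form of Bennett's inequality.

## III. A scalar problem as the source of hardness

Both the algorithm and the hard instances come from one extremal problem for two-valued random variables. Its minimizer gives the instances, and its Lagrange multipliers give the algorithm.

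### A. Two-valued random variables

Let $Y$ take the values $y_0<y_1$ with probabilities $\theta$ and $1-\theta$. Its *center* $c$ is the constant minimizing $\|Y-c\|_p$, and its *spread* is the minimum value. The center is characterized by $\mathbb EJ(Y-c)=0$. Solving this equation gives

$$
\frac{y_1-c}{c-y_0}=\Big(\frac{\theta}{1-\theta}\Big)^{q-1},
\qquad
\|Y-c\|_p=\frac{y_1-y_0}{D(\theta)}. \tag{5}
$$

Hence $\omega(a)$ is the infimum of $\|Y\|_p$ over two-valued variables with mean $a$ and spread $1$. We also record that $D(\theta)=D(1-\theta)$, that $D(1/2)=2$, and that

$$
\theta D(\theta)^p=\Big(1+\Big(\frac{\theta}{1-\theta}\Big)^{q-1}\Big)^{p-1}=1+O(\theta^{q-1})\qquad(\theta\to0). \tag{6}
$$

**Lemma III.1.** Let $a\ge1$. There is a two-valued variable $Y$ with mean $a$, spread $1$, norm $\|Y\|_p=\omega(a)$ and center $c\in(0,a]$. Moreover, there are $\beta>0$ and $0<\mu\le1$ such that

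$$
|y|^p\ \ge\ \omega(a)^p+\beta(y-a)+\mu\big(|y-c|^p-1\big)\qquad\text{for all }y\in\mathbb R. \tag{7}
$$

*Proof.* For $p=2$ we have $\omega(a)^2=a^2+1$. Take $Y=a\pm1$ with equal probabilities, $c=a$, $\beta=2a$ and $\mu=1$.

Assume now that $p\ne2$, and let $\phi(\theta)$ be the expression in braces in (1).

*Existence of a minimizer.* By (6) and the symmetry of $D$, the function $\phi$ tends to $a^p+1$ at both ends of $(0,1)$. It suffices to find a smaller value. If $p<2$, then
$$\phi(1/2)\le(a^2+1)^{p/2}<a^p+1.$$
If $p>2$, then (6) gives $\theta^{1/p}D=1+O(\theta^{q-1})$ and $\theta D=O(\theta^{1/q})$. Both $q-1$ and $1/q$ exceed $1/p$, so
$$\phi(\theta)=a^p+1-pa\,\theta^{1/p}+o(\theta^{1/p})\qquad(\theta\to0).$$
Thus the infimum is attained. Strict convexity gives $\omega(a)>a$.

*Position of the center.* Let $\psi(u)=|a+u|^p-|a-u|^p$. Then $\psi(0)=0$, and on $[0,\infty)$ the function $\psi$ is convex for $p>2$ and concave for $p<2$. We have

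$$
\phi(\theta)-\phi(1-\theta)=\theta(1-\theta)D\left[\frac{\psi(\theta D)}{\theta D}-\frac{\psi((1-\theta)D)}{(1-\theta)D}\right].
$$

We may therefore choose a minimizer with $\theta\le1/2$ if $p>2$, and with $\theta\ge1/2$ if $p<2$. Let $Y$ be the corresponding variable, and put $m=(y_0+y_1)/2$. Comparing (5) with $(y_1-a)/(a-y_0)=\theta/(1-\theta)$ gives

$$
m\le c\le a\quad(p>2),\qquad\qquad c\le a\le m\quad(p<2). \tag{8}
$$

Since $Y-c$ takes both signs, $a-c<\mathbb E|Y-c|\le1$. Hence $c>0$.

*The multipliers.* The triple $(y_0,y_1,\theta)$ minimizes $\mathbb E|Y|^p$ subject to $\mathbb EY=a$ and $\min_{c'}\mathbb E|Y-c'|^p=1$. The constraint gradients are independent, because translation changes only the mean and dilation changes the spread. By optimality of $c$, the second constraint can be differentiated with $c'=c$ held fixed. So there are multipliers $\beta,\mu$ for which

$$H(y)=|y|^p-\mu|y-c|^p-\beta y$$

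satisfies $H'(y_0)=H'(y_1)=0$ and $H(y_0)=H(y_1)$.

The derivative $H'$ is locally absolutely continuous, with
$$H''(y)=p(p-1)\big(|y|^{p-2}-\mu|y-c|^{p-2}\big).$$
The three stationarity conditions imply that both $H''(y)$ and $(y-m)H''(y)$ have integral zero over $[y_0,y_1]$. Equivalently,

$$
P_k(m)=\mu P_k(m-c)\quad(k=0,1),\qquad\text{where }P_k(t)=\int_{-D/2}^{D/2}u^k|t+u|^{p-2}\,du .
$$

The function $P_0$ is positive and even. It strictly increases with $|t|$ for $p>2$ and strictly decreases with $|t|$ for $p<2$. The function $P_1(t)$ has the sign of $(p-2)t$.

It follows that $\mu>0$ and that $m$ and $m-c$ have the same sign. Neither is zero, since $c>0$. If $p>2$, then by (8) both are negative and $|m|<|m-c|$. If $p<2$, then both are positive and $|m|>|m-c|$. In either case
$$\mu=P_0(m)/P_0(m-c)<1.$$

*The global inequality.* Since $0<\mu<1$ and $c>0$, the function $H''$ is negative on one bounded interval and positive outside it, apart from finitely many points. Thus $H'$ strictly increases, then strictly decreases, then strictly increases.

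By Rolle's theorem, $H'$ has a zero between its zeros $y_0$ and $y_1$. It therefore has exactly three zeros, with sign pattern $-,+,-,+$. Consequently $y_0$ and $y_1$ are global minimizers of $H$, and
$$H(y)\ge\mathbb EH(Y)=\omega(a)^p-\mu-\beta a .$$
This is (7). Finally, averaging (7) over $y=\pm1$ gives $1\ge\omega(a)^p-\beta a$, so $\beta>0$. ∎

For $t\ge1$, we write $Y_{t+1},c_t,\beta_t,\mu_t$ for the objects that Lemma III.1 provides at $a=R_t$.

### B. Growth of the radii

For $p>2$, the ratio in (3) is positive and continuous. It tends to $\infty$ at $0$ and to $1$ at $\pm\infty$, and it is less than $1$ at $y=-2$. So it has a minimizer $y_p$, and $0<\kappa_p<1$. If $\chi$ is a Bernoulli variable with mean $\theta$, Taylor expansion gives

$$
\mathbb E|1+y_p(\chi-\theta)|^p=1+\kappa_p|y_p|^p\,\theta+O(\theta^2). \tag{9}
$$

**Proposition III.2.** For $0<\varepsilon<1$,

$$
0\ \le\ \frac1{\kappa_p\varepsilon^r}-N_p(\varepsilon)\ \le\
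\begin{cases}C\ln(2/\varepsilon),&p\le2,\\ C\,\varepsilon^{q-p},&p>2,\end{cases}
$$

where $C$ depends only on $p$. In particular, $N_p(\varepsilon)\sim1/(\kappa_p\varepsilon^r)$ as $\varepsilon\to0$.

*Proof.* We first show that

$$
a^r+\kappa_p\ \le\ \omega(a)^r\ \le\ a^r+\kappa_p+O\big(a^{-\min\{2,q\}}\big)\qquad(a\ge1). \tag{10}
$$

Write the minimizer as $Y=a+W$. Then $\mathbb EW=0$, and $\|W\|_p\ge1$ because the spread is $1$.

For $p>2$, definition (3) gives $|a+W|^p\ge a^p+pa^{p-1}W+\kappa_p|W|^p$, and we take expectations. For $p\le2$, Fact II.2 shows that
$$t\mapsto\|a+tW\|_p^2-(p-1)t^2\|W\|_p^2$$
is convex. Its derivative at $0$ vanishes, so its value at $1$ is at least $a^2$. This proves the left inequality.

For the right inequality we may assume that $a$ is large, since $\omega(a)\le a+1$. If $p\le2$, the symmetric variable $Y=a\pm1$ has $\|Y\|_p^2=a^2+(p-1)+O(a^{-2})$.

If $p>2$, choose $\theta\le1/2$ with $D(\theta)=a|y_p|$. Then $\theta=\Theta(a^{-p})$ by (6), and $Y=a(1+y_p(\chi-\theta))$ has mean $a$ and spread $1$. By (9) and (6),
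$$\|Y\|_p^p=a^p+\kappa_p\theta D(\theta)^p+O(a^{-p})=a^p+\kappa_p+O(a^{-q}).$$
This proves (10).

Since $\kappa_p\le1$, we obtain $R_t^r\ge\kappa_pt$. Let $N=N_p(\varepsilon)$. Then $R_N<1/\varepsilon\le R_{N+1}$, so

$$
\kappa_pN\le\varepsilon^{-r}\le1+\kappa_pN+O\Big(\sum_{t\le N}t^{-\min\{2,q\}/r}\Big).
$$

The sum is $O(\ln(2N))$ for $p\le2$ and $O(N^{1-q/p})$ for $p>2$. ∎

## IV. Subgradient complexity for $L^p$-balls

**Theorem IV.1.** For all $n,T\ge1$, there is a deterministic algorithm that finds a $(1/R_{T+1})$-minimum of every $f\in\mathcal F$ using $T$ subgradients. In particular, $N_p(\varepsilon)$ subgradients suffice for accuracy $\varepsilon\in(0,1)$.

Put $R=R_{T+1}$ and replace $f$ by $Rf(\cdot/R)$. The domain becomes $RX$, the Lipschitz constant remains $1$, and the target accuracy becomes $1$.

### Construction of the method

Write $g_t$ for a subgradient at $x_t$. Start with $x_1=\bar x_1=0$ and $v_1=-g_1$. For $t=1,\dots,T$, choose $u_t$ with $\|u_t\|_p=1$ and $v_t=\|v_t\|_qJ(u_t)$, and set

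$$
\begin{aligned}
x_{t+1}&=c_tu_t, &
\alpha_t&=\frac{p\mu_t\|v_t\|_q}{\beta_t+p\mu_t\|v_t\|_q},\\
\bar x_{t+1}&=(1-\alpha_t)\bar x_t+\alpha_tx_{t+1},\qquad &
v_{t+1}&=(1-\alpha_t)v_t-\alpha_tg_{t+1}.
\end{aligned}
$$

The output is $\bar x_{T+1}$. It depends only on $g_1,\dots,g_T$; the vector $g_{T+1}$ is used only in the analysis. Since $0<c_t\le R_t<R$, all these points lie in the interior of $RX$.

*Proof of Theorem IV.1.* We first lift (7) to vectors. For $\|u\|_p=1$ and $x\in\mathbb R^n$,

$$
\beta_t\big(\langle J(u),x\rangle-R_t\big)+\mu_t\big(\|x-c_tu\|_p^p-1\big)\ \le\ \|x\|_p^p-R_{t+1}^p. \tag{11}
$$

To see this, consider each coordinate $i$. If $u_i\ne0$, apply (7) at $y=x_i/u_i$ and multiply by $|u_i|^p$. If $u_i=0$, use $\mu_t|x_i|^p\le|x_i|^p$. The sum of these inequalities is (11).

Define affine functions by

$$
A_1(x)=-\langle g_1,x\rangle,\qquad
A_{t+1}(x)=(1-\alpha_t)A_t(x)+\alpha_t\langle g_{t+1},x_{t+1}-x\rangle .
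$$

The gradient of $A_t$ is $v_t$. By convexity and induction, $f(\bar x_t)-f(x)\le A_t(x)$ on $RX$. It therefore suffices to prove that

$$A_t\le1\ \text{ on }R_tX\qquad(1\le t\le T+1).$$

This holds for $t=1$. Suppose that it holds for some $t\le T$. Then, for every $x$,

$$
A_t(x)-1\le A_t(x)-A_t(R_tu_t)=\|v_t\|_q\big(\langle J(u_t),x\rangle-R_t\big).
$$

We also have

$$
\langle g_{t+1},x_{t+1}-x\rangle-1\le\|x-c_tu_t\|_p-1\le\tfrac1p\big(\|x-c_tu_t\|_p^p-1\big).
$$

Combine these with weights $1-\alpha_t$ and $\alpha_t$. By (11),

$$
A_{t+1}(x)-1\le\frac{\|v_t\|_q}{\beta_t+p\mu_t\|v_t\|_q}\,\big(\|x\|_p^p-R_{t+1}^p\big).
$$

The right side is nonpositive on $R_{t+1}X$, which completes the induction. ∎

## V. Lower bounds for arbitrary local oracles

Our instances are maxima of random affine pieces arranged in stages. We first show that an algorithm must discover the pieces one at a time. We then apply this to two families. The first has one piece per stage and gives the exact bound. The second has a bounded number of large stages and fits in a much smaller dimension.

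### A. Functions revealed in stages

Let $I=I_1\cup\dots\cup I_K$ be a partition into nonempty *stages*, and put $M=|I|$. Let $(g_j)_{j\in I}$ be random vectors in $\mathbb R^n$ on a finite probability space with a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_K$. We assume that the vectors of stage $k$ are $\mathcal G_k$-measurable and conditionally independent given $\mathcal G_{k-1}$.

Fix a function $w\in\mathcal F$ and numbers $\gamma>\varepsilon>0$, and put $\eta=(\gamma-\varepsilon)/(5K)$. We say that $j$ *deviates* at $x$ if

$$|\langle g_j,x\rangle|\ge\eta+w(x)_+ .$$

**Lemma V.1.** Suppose that the following hold for some $\xi>0$.

(i) For every fixed $x\in X$ and $j\in I_k$, we have $\mathbb P[j\text{ deviates at }x\mid\mathcal G_{k-1}]\le\xi$.

(ii) With probability at least $1/2$, all $\|g_j\|_q\le1$, and some $x^*\in X$ satisfies $w(x^*)\le-\gamma$ and $\max_j\langle g_j,x^*\rangle\le-\gamma$.

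Then there is an $(M-1,\varepsilon,8M^3\xi)$-hard distribution.

*Proof.* We may assume that $M\xi\le1$. Choose an integer $Q\ge2^M/\xi$. Independently of the vectors and of each other, draw offsets $\Delta_j$ uniformly from $\{0,\eta/Q,\dots,(Q-1)\eta/Q\}$. For $j\in I_k$ and $S\subseteq I$, define

$$
\ell_j(x)=\langle g_j,x\rangle-3k\eta+\Delta_j,\qquad
F_S=\max\Big\{w,\ \max_{j\in S}\ell_j\Big\},\qquad F=F_I .
$$

Let $E$ be the event in (ii). On $E$, all $F_S$ belong to $\mathcal F$ and $\min_XF\le-\gamma$. Our distribution is the law of $F$ given $E$.

Fix a local oracle and a deterministic algorithm. We may assume that it makes exactly $M-1$ queries. Let $x_1^S,\dots,x_{M-1}^S$ be its queries on $F_S$, and let $x_M^S$ be its output. If $F_S\notin\mathcal F$, define all these points to be $0$. In either case they depend only on the pieces in $S$.

Put $S_k=I_1\cup\dots\cup I_k$ and $S_0=\emptyset$. We exclude three bad events, whose probabilities we estimate without conditioning on $E$.

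1. *For some $k,t$, an index outside $S_k$ deviates at $x_t^{S_k}$.*

   This point is determined by $\mathcal G_k$ and the offsets. By (i), the event has probability at most $KM^2\xi\le M^3\xi$.

2. *For some $k,t$ and some $S$ with $S_{k-1}\subseteq S\subsetneq S_k$, all indices of $S_k\setminus S$ deviate at $x_t^S$.*

   Condition on $\mathcal G_{k-1}$, the offsets and the vectors in $S$. This fixes $x_t^S$, and the other vectors of stage $k$ remain independent with unchanged conditional laws. Hence the probability is at most
   $$M\sum_k\big((1+\xi)^{|I_k|}-1\big)\le2M^2\xi .$$

3. *For some $S,t$, two distinct pieces outside $S$ have the same value at $x_t^S$.*

   This point does not depend on the offset of either piece. Hence the probability is at most $2^MM^3/Q\le M^3\xi$.

Assume that $E$ holds and that no bad event occurs. Write $x_t=x_t^I$. Call $j$ *active* at $x$ if $\ell_j(x)=F(x)$, and let $S(t)$ be the set of indices active at one of $x_1,\dots,x_{t-1}$.

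We prove by induction on $t\le M$ that $|S(t)|\le t-1$ and that $S_{k-1}\subseteq S(t)\subsetneq S_k$ for some $k$. This holds for $S(1)=\emptyset$. Suppose that it holds for $t$.

For every $S\supseteq S(t)$, the functions $F_S$ and $F$ agree near each of $x_1,\dots,x_{t-1}$. By locality,
$$x_t=x_t^{S(t)}=x_t^{S_k}.$$
We claim that

$$
F(x_t)\ge w(x_t)_+-(3k+1)\eta. \tag{12}
$$

If $w(x_t)\ge0$, this follows from $F\ge w$. Otherwise, since the second bad event does not occur, some $j\in I_k$ has $\langle g_j,x_t\rangle>-\eta$. That piece gives (12).

Since the first bad event does not occur, every $j\notin S_k$ satisfies
$$\ell_j(x_t)<\eta+w(x_t)_+-3(k+1)\eta+\eta\le F(x_t).$$
So no index of a later stage is active at $x_t$. Since the third bad event does not occur, at most one index outside $S(t)$ is active. For $t<M$ this proves the induction step, with $k$ increased by one if stage $k$ has just been completed.

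At $t=M$, inequality (12) gives
$$F(x_M)-\min_XF\ge\gamma-4K\eta>\varepsilon .$$
Thus success requires a bad event. Given $E$, this has probability at most $8M^3\xi$. ∎

### B. Exact complexity in high dimension

**Theorem V.2.** Let $1<p<\infty$, $0<\varepsilon<1$ and $N=N_p(\varepsilon)$. There is $\zeta=\zeta(p,\varepsilon)>0$ such that, for all sufficiently large $n$, there is an $(N-1,\varepsilon,\xi_n)$-hard distribution with
$$\xi_n=\exp\big(-\zeta n^{\min\{1,2/q\}}\big).$$

Consequently, for every local oracle whose answers include a subgradient,

$$
(1-\xi_n)N\le\operatorname{Compl}_{\mathcal D}\le\operatorname{Compl}_{\mathcal R}\le\operatorname{Compl}_{\mathcal{WC}}=N .
$$

For randomized algorithms with error probability at most $P_e$, the optimal worst-case expected number of queries lies between $(1-P_e-\xi_n)N$ and $(1-P_e)N$.

#### Construction of function family

Let $Y_1$ be a uniform sign, and let $Y_2,\dots,Y_N$ be the variables of Section III-A. Take them all independent, and define

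$$
Z_1=G_1=Y_1,\qquad
Z_{t+1}=\frac{Z_t}{R_t}\,Y_{t+1},\qquad
G_{t+1}=J\Big(\frac{Z_t}{R_t}\Big)\,J(Y_{t+1}-c_t).
$$

Since $\mathbb EY_{t+1}=R_t$ and $\|Y_{t+1}\|_p=R_{t+1}$, the sequence $(Z_t)$ is a martingale with $\|Z_t\|_p=R_t$. Since $Y_{t+1}$ has center $c_t$ and spread $1$,

$$
\mathbb EJ(Y_{t+1}-c_t)=0,\qquad
\mathbb E\big[J(Y_{t+1}-c_t)\,Y_{t+1}\big]=\mathbb E|Y_{t+1}-c_t|^p=1 .
$$

It follows that, for every $t\le N$,

$$
\mathbb E[G_t\mid Y_1,\dots,Y_{t-1}]=0,\qquad \|G_t\|_q=1,\qquad \mathbb E[G_tZ_N]=\mathbb E[G_tZ_t]=1. \tag{13}
$$

Thus each $G_t$ is unpredictable from the past, yet all of them have the same correlation with $Z_N$.

As $R_N<1/\varepsilon$, we can choose $\lambda<1$ with $\gamma:=\lambda^3/R_N>\varepsilon$. Take $n$ independent copies of the construction, indexed by $i$, and set

$$
g_t=\lambda n^{-1/q}\,(G_t^i)_{i\le n},\qquad
x^*=-\frac{\lambda n^{-1/p}}{R_N}\,(Z_N^i)_{i\le n}.
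$$

*Proof of Theorem V.2.* We apply Lemma V.1 with $K=M=N$, $I_t=\{t\}$ and $w\equiv-1$. The $\sigma$-field $\mathcal G_t$ is generated by all copies of $Y_1,\dots,Y_t$.

By (13) and the law of large numbers, as $n\to\infty$,
$$\|g_t\|_q\to\lambda,\qquad\|x^*\|_p\to\lambda,\qquad\langle g_t,x^*\rangle\to-\lambda^2/R_N<-\gamma$$
in probability. Since $\gamma\le1$, condition (ii) holds for large $n$.

Given $\mathcal G_{t-1}$, the coordinates of $g_t$ are independent, centered and bounded by $Cn^{-1/q}$, where $C=C(p,\varepsilon)$. Every $x\in X$ has $\|x\|_2^2\le n^{(1-2/p)_+}$. Hoeffding's inequality therefore gives (i) with
$$\xi=2\exp\Big(-\frac{\eta^2}{2C^2}\,n^{\min\{1,2/q\}}\Big).$$
As $N$ and $\eta$ do not depend on $n$, the hardness claim follows.

The lower bounds on complexity now follow from (4), and the upper bounds from Theorem IV.1. In the bounded-error case, the upper bound is obtained by stopping at once with probability $P_e$ and running the method of Theorem IV.1 otherwise. ∎

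### C. The sharp constant in nearly minimal dimension

Call a quantity *negligible* if it is $O(\varepsilon^s)$ for every fixed $s$ as $\varepsilon\to0$.

**Theorem V.3.** Fix $1<p<\infty$ and $0<\delta_0<1$. Let $\varepsilon\to0$, and suppose that $n=n(\varepsilon)$ satisfies
$$\frac{n\varepsilon^r}{\ln(1/\varepsilon)}\to\infty .$$
Then there is a $(T,\varepsilon,\xi)$-hard distribution with $T\ge(1-\delta_0)/(\kappa_p\varepsilon^r)$ and $\xi$ negligible.

Consequently, for every local oracle whose answers include a subgradient, each of $\operatorname{Compl}_{\mathcal D}$, $\operatorname{Compl}_{\mathcal R}$ and $\operatorname{Compl}_{\mathcal{WC}}$ equals
$$\frac{1+o(1)}{\kappa_p\,\varepsilon^{\max\{p,2\}}}.$$

The condition on $n$ is optimal up to a factor of order $\ln^2(1/\varepsilon)$, since the Center of Gravity method uses $O(n\ln(1/\varepsilon))$ queries [2].

To prove the theorem, we merge many steps of the martingale into a single stage. The next lemma shows that this costs arbitrarily little.

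**Lemma V.4.** For every $\delta>0$ there are constants $b>0$, $\rho>1$ and $C$ with
$$\rho^r-1\le(1+\delta)\,\kappa_p\,b^r$$
such that the following holds. For every large $m$ there are i.i.d. two-valued variables $W_1,\dots,W_m$ and a symmetric function $V$ of them satisfying:

(a) $\mathbb EW_j=0$, $\|W_j\|_q=1$, $\mathbb EV=1$ and $|V|\le C$;

(b) $\|V\|_p\to\rho$ and $m^{1/r}\,\mathbb E[W_jV]\to b$ as $m\to\infty$;

(c) $|W_j|=1$ if $p\le2$, and $|W_j|\le Cm^{1/q}$ if $p>2$.

*Proof.* **Case 1: $p\le2$.** Let the $W_j$ be uniform signs, and put $S=m^{-1/2}\sum_jW_j$. Let $\tau_L$ denote truncation to $[-L,L]$, and set $V=1+h\tau_L(S)$ with $h>0$. By symmetry, $\sqrt m\,\mathbb E[W_jV]=h\,\mathbb E[S\tau_L(S)]$.

Let $\Gamma$ be a standard Gaussian. The central limit theorem and uniform integrability give (b) with
$$b=h\,\mathbb E[\Gamma\tau_L(\Gamma)],\qquad\rho=\|1+h\tau_L(\Gamma)\|_p>1 .$$
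By Taylor expansion,
$$\lim_{h\to0}\frac{\rho^2-1}{b^2}=(p-1)\,\frac{\mathbb E[\tau_L(\Gamma)^2]}{(\mathbb E[\Gamma\tau_L(\Gamma)])^2}.$$
This tends to $p-1$ as $L\to\infty$. Choose $L$ large and then $h$ small.

**Case 2: $p>2$.** Let $\chi_1,\dots,\chi_m$ be independent Bernoulli variables with mean $h/m$, and let $\chi=\max_j\chi_j$. Set

$$
W_j=\operatorname{sgn}(y_p)\,\frac{\chi_j-h/m}{\|\chi_j-h/m\|_q},\qquad V=1+y_p(\chi-\mathbb E\chi).
$$

As $m\to\infty$, the denominator is asymptotic to $(h/m)^{1/q}$, which gives (c). Moreover, $\mathbb E\chi\to1-e^{-h}$ and $\operatorname{Cov}(\chi_j,\chi)=(h/m)(1-\mathbb E\chi)$. Using (9), we obtain (b) with
$$b=|y_p|\,h^{1/p}e^{-h},\qquad\rho^p=1+\kappa_p|y_p|^ph+O(h^2).$$
Thus $(\rho^p-1)/b^p\to\kappa_p$ as $h\to0$. Choose $h$ small.

In both cases (a) is immediate. ∎

#### Construction of function family

Fix a small $\delta>0$ and put $\lambda=1-\delta$. Take $b$ and $\rho$ from Lemma V.4, and fix $K$ with $\rho^{-rK}\le\delta$. From now on, constants may depend on $p$ and $\delta$, but not on $n$ or $\varepsilon$.

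Stage $k$ will have

$$m_k=\Big\lfloor\big(\lambda^4\,b\,\rho^{k-1-K}/\varepsilon\big)^r\Big\rfloor=\Theta(\varepsilon^{-r})$$

pieces. Their total number is

$$
M=(1+o(1))\,\frac{\lambda^{4r}b^r}{\varepsilon^r}\cdot\frac{1-\rho^{-rK}}{\rho^r-1}
\ \ge\ (1+o(1))\,\frac{(1-\delta)^{4r+1}}{1+\delta}\cdot\frac1{\kappa_p\varepsilon^r}. \tag{14}
$$

Independently for $k=1,\dots,K$, take variables $(W_{kj})_{j\le m_k}$ and $V_k$ from Lemma V.4. Define

$$
Z_0=1,\qquad Z_k=V_1\cdots V_k,\qquad Z=\frac{Z_K}{\|Z_K\|_p},\qquad
G_{kj}=J\Big(\frac{Z_{k-1}}{\|Z_{k-1}\|_p}\Big)W_{kj}.
$$

Then $\|G_{kj}\|_q=\|Z\|_p=1$ and $\|Z_k\|_p\to\rho^k$. By independence,

$$
\mathbb E[G_{kj}Z]=\frac{\|Z_{k-1}\|_p}{\|Z_K\|_p}\,\mathbb E[W_{kj}V_k]=(1+o(1))\,\frac{\varepsilon}{\lambda^4}. \tag{15}
$$

Take $n$ independent copies, and let $\mathcal G_k$ be generated by their first $k$ stages. Set

$$
g_{kj}=\lambda n^{-1/q}(G_{kj}^i)_{i\le n},\qquad
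x^*=-\lambda n^{-1/p}(Z^i)_{i\le n},\qquad \gamma=\varepsilon/\lambda .
$$

Given $\mathcal G_{k-1}$, all coordinates of all vectors of stage $k$ are independent and centered.

There is a constant $C_0$ with $|Z|\le C_0$. So $x^*$ lies in the cube $\mathcal Q=[-C_0n^{-1/p},C_0n^{-1/p}]^n$. We take
$$w(x)=\min_{y\in\mathcal Q}\|x-y\|_p-\gamma .$$
This function is convex and $1$-Lipschitz, and $w(x^*)=-\gamma$.

*Proof of Theorem V.3.* We verify the conditions of Lemma V.1. Put $\nu=n\varepsilon^r$. By assumption, $e^{-\Omega(\nu)}$ is negligible. Note also that $\eta=\Theta(\varepsilon)$.

By Lemma V.4, $|G_{kj}|=O(1)$ for $p\le2$, and $|G_{kj}|=O(\varepsilon^{1-p})$ for $p>2$. In the latter case $q<2$, so $\mathbb EW_{kj}^2\le\|W_{kj}\|_\infty^{2-q}=O(\varepsilon^{2-p})$. In both cases,

$$
|G_{kj}^i|=O(\varepsilon^{1-r}),\qquad
|G_{kj}^i|^q=O(\varepsilon^{-r}),\qquad
\mathbb E\big[(G_{kj}^i)^2\mid\mathcal G_{k-1}\big]=O(\varepsilon^{2-r}). \tag{16}
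$$

*Condition (ii).* Each quantity below is a sum of $n$ independent terms. The table gives its mean and the parameters of Fact II.3 after centering, as obtained from (15) and (16).

| Sum | Mean | $\Lambda$ | $v$ |
|---|---|---|---|
| $\Vert x^*\Vert_p^p$ | $\lambda^p$ | $O(1/n)$ | $O(1/n)$ |
| $\Vert g_{kj}\Vert_q^q$ | $\lambda^q$ | $O(1/\nu)$ | $O(1/\nu)$ |
| $\langle g_{kj},x^*\rangle/\varepsilon$ | $-(1+o(1))/\lambda^2$ | $O(1/\nu)$ | $O(1/\nu)$ |

We need these sums to be at most $1$, $1$ and $-1/\lambda$, respectively. Each threshold exceeds the mean by at least a positive constant. By Bernstein's inequality, each requirement fails with probability $e^{-\Omega(\nu)}$. A union bound over the $O(\varepsilon^{-r})$ requirements gives (ii).

*Condition (i).* Fix $x\in X$ and condition on $\mathcal G_{k-1}$. Write
$$x=y+(w(x)+\gamma)z,\qquad y\in\mathcal Q,\quad\|z\|_p\le1 .$$
Put $\sigma=\eta/(2\gamma)$, which is a constant in $(0,1)$. If $|\langle g_{kj},y\rangle|<\eta/2$ and $|\langle g_{kj},z\rangle|<\sigma$, then
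$$|\langle g_{kj},x\rangle|<\eta/2+\sigma\,(w(x)_++\gamma)\le\eta+w(x)_+ .$$
It remains to show that each of these two bounds fails with negligible probability.

By (16), the sum $\langle g_{kj},y\rangle$ has parameters $\Lambda=O(\varepsilon/\nu)$ and $v=O(\varepsilon^2/\nu)$. Bernstein's inequality bounds the first failure probability by $e^{-\Omega(\nu)}$.

For $\langle g_{kj},z\rangle$, use $\|z\|_\infty\le1$ and $\|z\|_2^2\le n^{(1-2/p)_+}$. For a suitable constant $C$, we may take

$$
\begin{aligned}
\Lambda&=Cn^{-1/q},& v&=Cn^{-2/q}&&(p\le2),\\
\Lambda&=C\nu^{-1/q},& v&=C\varepsilon^2/\nu&&(p>2).
\end{aligned}
$$

In both cases $\Lambda\to0$ and $v/\Lambda=O(\varepsilon^{2/q})$. Hence Bennett's bound $2\big(ev/(\Lambda\sigma)\big)^{\sigma/\Lambda}$ is negligible. All these estimates are uniform in $x$ and in the conditioning, so (i) holds with a negligible $\xi$.

Since $M=O(\varepsilon^{-r})$, the quantity $8M^3\xi$ is also negligible. Choose $\delta$ small enough in terms of $p$ and $\delta_0$. Then (14) gives $M-1\ge(1-\delta_0)/(\kappa_p\varepsilon^r)$ for small $\varepsilon$, and Lemma V.1 provides the required distribution.

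As $\delta_0$ is arbitrary, the statement on complexities follows from (4), Theorem IV.1 and Proposition III.2. ∎

**Remark V.5 (Hidden signs do not suffice).** Let $p>2$, and fix vectors $g_1,\dots,g_M$ with $\|g_j\|_q\le1$. Suppose that $\max_js_j\langle g_j,x\rangle$ has minimum at most $-\varepsilon$ on $X$ for every sign vector $s$, as in [1]. Then $\|\sum_js_jg_j\|_q\ge M\varepsilon$ for every $s$. Since $q<2$, averaging over $s$ gives

$$
(M\varepsilon)^q\le\sum_i\Big(\sum_jg_{j,i}^2\Big)^{q/2}\le\sum_{i,j}|g_{j,i}|^q\le M .
$$

Thus such a family has at most $\varepsilon^{-p}$ pieces. The true complexity is asymptotically larger by the factor $1/\kappa_p\ge2^{p-1}/p$.

## References

[1] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1407.5144.

[2] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

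[3] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," *Math. Program.*, vol. 160, 2016.

[4] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, vol. 39, 2017.

[5] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," in *Proc. COLT*, 2019.

[6] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

[7] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701, 2026.

[8] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.

[9] N. Srebro and K. Sridharan, "On convex optimization, fat shattering and learning," manuscript, 2012.

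[10] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[11] R. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Funct. Anal.*, vol. 255, 2008.

[12] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoret. Probab.*, vol. 22, 2009.

[13] I. Pinelis, "Best possible bounds of the von Bahr–Esseen type," *Ann. Funct. Anal.*, vol. 6, 2015.

[14] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[15] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Proc. NIPS*, 2011.

[16] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[17] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," in *Proc. NeurIPS*, 2019.

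[18] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[19] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, 2009.

[20] Y. Li and P. Long, "The relaxed online maximum margin algorithm," *Machine Learning*, vol. 46, 2002.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
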